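# ON THE EXISTENCE OF PIECEWISE CONTINUOUS OPTIMAL CONTROLS WHEN ONLY SWITCHING IS CHARGED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noussair proved that an optimal control exists when both the jumps and the greatest slope of the control are charged. We determine how badly existence can fail when the charge on the slope is removed. For a chain of integrators with one bounded input and one fixed polynomial cost, every Suslin subset of an interval is the set of points, on a suitable real-analytic arc of initial states, from which a piecewise continuous optimal control exists. For piecewise Lipschitz controls the same holds with $F_\sigma$ sets. No other sets can occur.

## 1. Introduction

Let the state $x(t)\in\mathbb R^n$ obey

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad 0\le t\le 1, \tag{1}$$

where the control takes values in a fixed non-empty compact set $M\subset\mathbb R$, and let the cost be

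$$I(u)=J(u)+\gamma_1N(u)+\gamma_2S(u),\qquad J(u)=\int_0^1f_0(t,x(t),u(t))\,dt. \tag{2}$$

As in [1], $N(u)$ counts the discontinuities of $u$ on $[0,1]$, and $S(u)$ is the supremum of $|u(t)-u(t')|/|t-t'|$ over the intervals $[t,t']$ on which $u$ is continuous. We take $f$ and $f_0\ge0$ continuous, with $f$ continuously differentiable in $x$ and $(x,f)\le \mathrm{const}\,(1+|x|^2)$. Let $\mathcal P$ be the class of controls which have finitely many discontinuities and have one-sided limits everywhere in $[0,1]$. Let $\Omega=\{u\in\mathcal P:S(u)<\infty\}$.

Theorem 3 of [1] asserts that $I$ attains its infimum on $\Omega$. The abstract of [1] allows either charge to be absent, but the proof uses both $\gamma_1>0$ and $\gamma_2>0$. We ask what survives when $\gamma_2=0$. In this case write $E(\mathcal P)$ and $E(\Omega)$ for the sets of initial states from which $I$ attains its infimum on $\mathcal P$ and on $\Omega$, respectively.

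Blatt [2] studied the pure switching cost for finite $M$, where existence holds. For $M=[-1,1]$ it can fail, as Fuller's problem [3] shows: there $\ddot x_1=u$, $f_0=x_1^2$, and the minimizer of $J$ switches infinitely often. Caponigro, Ghezzi, Piccoli and Trélat [4] remove such chattering by charging the total variation. Sussmann [5] showed that $C^\infty$ data impose no regularity on optimal controls, whereas with real-analytic data an optimal control can be chosen analytic on an open dense set. Undecidability theorems are known for algebraic differential equations [6], and transfinite phenomena for equations with discontinuous right-hand sides [7]. These results do not describe $E(\mathcal P)$ or $E(\Omega)$.

We call the analytic sets of descriptive set theory *Suslin sets*. They include all Borel sets and some non-Borel sets. Two things will be proved.

(1) The set $E(\mathcal P)$ is always Suslin, and $E(\Omega)$ is an $F_\sigma$ subset of it. If $M$ contains no interval and $\gamma_1>0$, both equal $\mathbb R^n$ (Theorem 6).

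(2) If $M$ contains an interval, there is a single problem of Fuller's form

$$\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\quad \dot x_n=u,\qquad f_0=f_0(t,x)\ \text{a polynomial}, \tag{3}$$

in which every pair consisting of a Suslin subset of $[0,1]$ and an $F_\sigma$ subset of it occurs along some real-analytic arc of initial states (Theorem 5).

In particular $E(\mathcal P)$ need not be Borel. Thus no criterion built by countably many logical operations from inequalities between continuous functions of $x_0$ can characterize existence, even for (3). This happens although the dynamics are linear and the running cost does not contain $u$. Moreover, from the initial states concerned, $J$ has measurable minimizers, and all of them are real-analytic on $[0,1)$.

The set is encoded by means of the universal differential equation of Bournez and Pouly [8]. The main task is to compress the resulting system into one scalar equation whose solutions branch at $t=0$ into exactly a one-parameter family, and never branch again. For this we adapt Kolchin's primitive element argument [9].

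## 2. Main results

We use two known facts. Throughout, $K$ is the middle-thirds Cantor set.

**(A)** [8, Theorem 1.3] For continuous $\phi:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, there is an autonomous polynomial differential system with a solution, defined on all of $\mathbb R$, whose first component differs from $\phi$ by at most $\varepsilon$ everywhere.

**(B)** [10, Sections 14, 22, 26] Every Suslin subset of $[0,1]^2$ is the projection of a $G_\delta$ subset of $[0,1]^3$. There is an $F_\sigma$ subset of $K\times[0,1]$ whose sections over $K$ run through all $F_\sigma$ subsets of $[0,1]$, and likewise for Suslin sets.

In Lemmas 1–4 we fix sets $F\subset A\subset[0,1]^2$, with $F$ an $F_\sigma$ set and $A$ Suslin. We also fix a $G_\delta$ set $G\subset[0,1]^3$ which projects onto $A$. Points of $\mathbb R^3$ are written $z=(s,b)$ with $s\in\mathbb R^2$. If $B$ is a ball, $2B$ is the concentric ball of twice the radius.

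**LEMMA 1.** *There are closed balls $B_j\subset\mathbb R^3$ and weights $\alpha_j\in[1/j,1]$, $j\ge1$, with the following properties.*

(1) *If $s\in F$, then $z\in2B_j$ for only finitely many $j$.*

(2) *If $z\in G$ and $\epsilon>0$, then only finitely many $j$ satisfy both $z\in2B_j$ and $\alpha_j>\epsilon$.*

(3) *If $s\notin F$, then $z\in B_j$ for an infinite set of $j$. If also $z\notin G$, this set can be chosen so that $\alpha_j$ is bounded away from zero on it.*

PROOF. Write $F=\bigcup_{l\ge1}F_l$ with $F_l$ closed and increasing, and $\mathbb R^3\setminus G=\bigcup_{i\ge1}C_i$ with $C_i$ closed. Cover the open set $(\mathbb R^2\setminus F_l)\times\mathbb R$ by a sequence of closed balls of radius at most $1/l$, whose doubles lie in this set and are locally finite in it. Such a cover is obtained from an exhaustion by compact sets. Call these the balls of level $l$, and give the $k$th of them the index $j=2^{l-1}(2k-1)\ge l$. Put $\alpha_j=1/i$, where $i$ is the least index not exceeding $l$ for which $B_j$ meets $C_i$, or $i=l$ if there is none.

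Each point lies in finitely many doubled balls of each level. If $s\in F$, then $z$ lies in none of large level, which gives (1). A point of $G$ has positive distance from $C_1\cup\dots\cup C_i$. Hence the balls of large level whose doubles contain it have weight less than $1/i$, which gives (2). If $s\notin F$, then $z$ lies in a ball of every level. If also $z\in C_i$, these balls have weight at least $1/i$. This proves Lemma 1.

We next construct a family of functions which tests these balls in turn. Let $B_j$ have centre $z_j$ and radius $\rho_j$. For $j\le\theta\le j+1$ put

$$q^*(\theta,z)=\sin^2(\pi\theta)\left(3-\frac{|z-z_j|^2}{\rho_j^2}\right)-1,\qquad a^*(\theta)=\alpha_j\sin^2(\pi\theta),$$

and for $\theta\le1$ put $q^*=-1$, $a^*=0$. Then

$$q^*(\theta,z)\le-1\ \text{ on }[j,j+1]\ \text{ if }z\notin2B_j,\qquad q^*(j+\tfrac12,z)\ge1\ \text{ if }z\in B_j. \tag{4}$$

The function $q^*$ is a linear combination of $1$, the three coordinates of $z$, and $|z|^2$, with coefficients continuous in $\theta$. Apply (A) six times and take the product system. We obtain a solution $Z(\theta)$, defined on $\mathbb R$, of a polynomial system $Z'=H(Z)$, six of whose components approximate these five coefficients and $a^*$ to within $1/(1+\theta^2)$.

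For $t<1$ let

$$\tau=1-t,\qquad r=1-\log\tau,\qquad \frac{d\theta}{dr}=\mu:=\frac1{1+|H(Z(\theta))|^2},\qquad \theta|_{t=0}=0.$$

Since $\mu$ is a positive continuous function of $\theta$, we have $\theta\to\infty$ as $t\to1$. On $[0,1)$,

$$\theta\le r,\qquad |dZ/dr|\le1,\qquad Z=O(r). \tag{5}$$

Let $q(t,s,y)$ and $a(t)$ be obtained from $q^*(\theta,(s,y))$ and $a^*(\theta)$ by substituting the six approximating components. Note that $|a|\le2$. Put $\Lambda=(1+e^{-r^2q})^{-1}$.

Let $\nu$ be a real parameter, and let $X=(X_1,\dots,X_D)$, with $X_1=1$, be the list

$$1,\ s_1,\ s_2,\ \frac1\tau,\ r,\ \tau^{2\nu},\ \sin\frac1\tau,\ \cos\frac1\tau,\ e^{-1/\tau},\ e^{-y^2},\ \Lambda,\ \mu,\ \text{and the components of }Z.$$

These are real-analytic functions of $(t,s,\nu,y)$ on the half-space $t<1$. Using $\partial_tZ=\mu H(Z)/\tau$, $\partial_t\mu=-\mu^2\partial_t|H(Z)|^2$ and $d\Lambda=\Lambda(1-\Lambda)\,d(r^2q)$, we see that there are polynomial maps $U,V$ with

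$$\partial_tX=U(\nu,y,X),\qquad \partial_yX=V(\nu,y,X). \tag{6}$$

Given polynomials $c_1(t),\dots,c_D(t)$, define

$$h(t,s,\nu,y)=\kappa\,e^{-y^2}a\Lambda\,\tau^{2\nu}\sin\frac1\tau+e^{-y^2-1/\tau}\sum_{j=1}^Dc_j(t)X_j. \tag{7}$$

Consider the region $0\le t<1$, $s\in[0,1]^2$, $\nu\ge1$, $y\in\mathbb R$. There $\partial_y\Lambda=O(r^3(1+|y|))$, so both terms of (7) have bounded $y$-derivatives. Fix $\kappa>0$ so that the bound for the first term is at most $1/4$. Call $(c_j)$ *small* if the bound for the second term is at most $1/4$. Any system $(c_j)$ becomes small when multiplied by a sufficiently small constant.

**Definition.** Let $(c_j)$ be small, let $n\ge1$ be an integer, and let $p$ be a polynomial of degree less than $n$. For $s\in[0,1]^2$ and $b\in\mathbb R$, let $y_{s,b}(t)$ be the solution of

$$y-h(t,s,n,y)=p(t)+(b-p(1))\,t^n,\qquad 0\le t<1. \tag{8}$$

Since $|h_y|\le\frac12$, this solution exists, is unique, and is real-analytic in $(t,s,b)$.

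**LEMMA 2.** *The functions $y_{s,b}^{(n)}$ are bounded on $[0,1)$, uniformly for $s\in[0,1]^2$ and bounded $b$. Moreover:*

(1) *If $s\in F$, then $y_{s,b}$ extends to a $C^\infty$ function on $[0,1]$.*

(2) *If $(s,b)\in G$, then $y_{s,b}^{(n)}(t)$ has a limit as $t\to1$.*

(3) *If $s\notin F$, then $y^{(n)}_{s,b}$ has unbounded variation near $1$. If also $(s,b)\notin G$, it has no limit at $1$.*

PROOF. We have $h=O(\tau)$ uniformly in $y$, so $y_{s,b}=b+O(\tau)$. We may therefore restrict $y$ to a bounded set.

The operators $\tau\partial_t$ and $\partial_y$ preserve the ring of polynomials in $s,y,r,e^{-y^2},\Lambda,\mu,Z$, and they preserve its ideal generated by $\Lambda$. By (5) it follows that

$$\partial_t^i\partial_y^l\,(e^{-y^2}a\Lambda)=O(\Lambda\tau^{-i}r^C), \tag{9}$$

with $C$ depending on $i$ and $l$. Also

$$\partial_t^i\left(\tau^{2n}\sin\frac1\tau\right)=\tau^{2n-2i}\left[\sin\left(\frac1\tau+\frac{i\pi}2\right)+O(\tau)\right].$$

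Every derivative of the second term of (7) tends to zero faster than any power of $\tau$. By Leibniz's rule, $\partial_t^i\partial_y^lh=O(\tau)$ for $i<n$, and

$$\partial_t^nh=\kappa e^{-y^2}a\Lambda\sin(1/\tau+n\pi/2)+O(\tau^{1/2}).$$

Let $v$ be the right side of (8). Differentiating (8) $k$ times gives

$$(1-h_y)\,y^{(k)}=v^{(k)}+\partial_t^kh+\Sigma_k, \tag{10}$$

where $\Sigma_k$ is a finite sum of derivatives $\partial_t^i\partial_y^lh$ with $i<k$, multiplied by polynomials in $y',\dots,y^{(k-1)}$. By induction $y^{(k)}$ is bounded for $k\le n$, with the stated uniformity, and

$$y_{s,b}^{(n)}=n!\,(b-p(1))+\kappa e^{-b^2}a\Lambda\sin(1/\tau+n\pi/2)+O(\tau^{1/2}). \tag{11}$$

Now fix $z=(s,b)$. The coefficients of $q$ are $O(r)$, so along $y_{s,b}$,

$$q=q^*(\theta,z)+O\big((1+\theta^2)^{-1}\big)+O(r\tau)=q^*(\theta,z)+o(1).$$

Hence, by (4), if $j$ is large and $z\notin2B_j$, then $\Lambda\le e^{-r^2/2}$ while $j\le\theta\le j+1$.

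If $s\in F$, this applies to all large $j$. Then $\Lambda$ tends to zero faster than any power of $\tau$. By (9), all partial derivatives of $h$ in $t$ and $y$ are bounded along $y_{s,b}$. By (10), all derivatives of $y_{s,b}$ are bounded. This proves (1).

We have $|a|\le\alpha_j+j^{-2}$ while $j\le\theta\le j+1$. If $z\in G$, Lemma 1(2) therefore gives $a\Lambda\to0$, and (2) follows from (11).

Finally, let $j\to\infty$ through the set given by Lemma 1(3). Let $t_j=1-\tau_j$ be the time at which $\theta=j+\frac12$. By (5), $\tau_j\le e^{1-j}$, so $\tau_j^{1/2}=o(\alpha_j)$. Consider the interval, starting at $t_j$, on which $1/\tau$ increases by $\tau_j^{-1/2}$. On it $r$, and hence $Z$, changes by at most $\tau_j^{1/2}$. Thus $q\ge\frac12$ and $a\Lambda=\alpha_j(1+o(1))$ there, and (11) becomes

$$y^{(n)}_{s,b}=n!\,(b-p(1))+\kappa e^{-b^2}\alpha_j\,[\sin(1/\tau+n\pi/2)+o(1)].$$

The variation on this interval is at least a positive constant times $\alpha_j\tau_j^{-1/2}$, which tends to infinity. If $\alpha_j$ is bounded away from zero, so is the oscillation. This proves Lemma 2.

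We now show that $X$ can be recovered rationally from one scalar function and the derivatives of $y$. Introduce independent variables $y_0=y,y_1,y_2,\dots$ and $c_{jk}$, $k\ge0$, to stand for the derivatives of $y$ and $c_j$. Let $\mathcal B$ be the ring of real polynomials in $t$, $\nu$, the $y_k$ and the $c_{jk}$. Let $\mathcal B[X]$ be the ring of functions generated by $\mathcal B$ and $X_1,\dots,X_D$. It is an integral domain, because its elements are real-analytic functions on half-spaces. By (6), it is preserved by the total derivative

$$\delta=\partial_t+\sum_ky_{k+1}\,\partial_{y_k}+\sum_{j,k}c_{j,k+1}\,\partial_{c_{jk}}.$$

Read $c_{j0}$ for $c_j(t)$ in (7), and put

$$w_k=\delta^k(t\delta-\nu)(y-h)\in\mathcal B[X],\qquad k\ge0.$$

**LEMMA 3.** *There are $m\ge0$ and polynomials $R_1,\dots,R_D\in\mathcal B[W_0,\dots,W_m]$ such that $Q:=R_1(w_0,\dots,w_m)$ is not identically zero and*

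$$R_j(w_0,\dots,w_m)=X_jQ,\qquad j=1,\dots,D. \tag{12}$$

PROOF. Any $D+1$ elements of $\mathcal B[X]$ are algebraically dependent over $\mathcal B$. Let $m$ be least such that $w=(w_0,\dots,w_m)$ is dependent. Let $\Psi\in\mathcal B[W_0,\dots,W_m]$ be a non-zero polynomial of least total degree in $W$ with $\Psi(w)=0$. By the choice of $m$, it involves $W_m$. By the choice of its degree, $\Psi_{W_m}(w)$ is not identically zero.

The variable $c_{j,m+1}$ does not occur in $w_0,\dots,w_{m-1}$, and

$$\partial w_m/\partial c_{j,m+1}=-t\,e^{-y^2-1/\tau}X_j.$$

Let $R_j$ be obtained by differentiating the coefficients of $\Psi$ with respect to $c_{j,m+1}$. Differentiating the identity $\Psi(w)=0$ with respect to this variable gives

$$R_j(w)=t\,e^{-y^2-1/\tau}X_j\,\Psi_{W_m}(w).$$

Since $X_1=1$, Lemma 3 follows.

Clearing the denominator $Q$ could introduce false solutions at its zeros. We exclude them by making the order of the system larger than the multiplicity of every zero. This is why $\nu$ has been kept as a variable: the multiplicities must be bounded before $n$ is chosen.

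**LEMMA 4.** *One can choose small $(c_j)$, an integer $n$, a polynomial $p$ of degree less than $n$, a neighbourhood $\mathcal O$ in $[0,1]^2$ of a point of $K\times K$, and a polynomial $P\ge0$, with the following properties.*

(1) *The vector $\zeta(s)=(y_{s,b}(0),\dots,y_{s,b}^{(n-1)}(0))$ is independent of $b$, and $\zeta$ is real-analytic and injective on $\mathcal O$.*

(2) *For $s\in\mathcal O$, the solutions $y\in C^{n-1}[0,1)$ of*

$$P(t,y,y',\dots,y^{(n-1)})=0 \tag{13}$$

*with initial data $\zeta(s)$ are exactly the functions $y_{s,b}$, $b\in\mathbb R$.*

PROOF. Choose $\ell\ge1$ so that neither $Q$ nor the coefficients of the $R_j$ involve any $y_k$ with $k>\ell$.

*(I) The multiplicity at $t=0$.* A real-analytic function on $\mathbb R^2$ which vanishes on $K\times K$ vanishes identically. Hence $Q\ne0$ at some point whose $s$-coordinate $s^0$ lies in $K\times K$. Choose polynomials $y^0(t)$ and $c_j(t)$ whose derivatives, at the $t$-coordinate of this point, equal its coordinates $y_k$ and $c_{jk}$. Replacing $c_j$ by $\epsilon c_j$ turns the value of $Q$ into a non-zero polynomial in $\epsilon$. We may therefore take $(c_j)$ small. These $c_j$ are now fixed.

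Substitute $s^0$ and the derivatives of $y^0$ and $c_j$ into $Q$. The result $Q^0(t,\nu)$ is real-analytic and not identically zero. So for some $k_0$ the function $\partial_t^{k_0}Q^0(0,\nu)$ is not identically zero. It is a polynomial in $\nu$, because $\delta^{k_0}Q\in\mathcal B[X]$ and $X$ is independent of $\nu$ at $t=0$. Thus

$$\partial_t^{k_0}Q^0(0,n)\ne0\quad\text{for all large integers }n. \tag{14}$$

*(II) The multiplicity for $0<t<1$.* Consider any $n>\ell+k_0$ and any $p$ of degree at most $\ell+k_0$. Along $y_{s,b}$, equation (8) gives

$$\left(t\frac d{dt}-n\right)(y-h)=\omega(t),\qquad\text{where }\omega=tp'-np. \tag{15}$$

Equivalently,

$$y'=\frac1{1-h_y}\left(h_t+\frac{n(y-h)+tp'-np}{t}\right).$$

The function $h$ and its partial derivatives in $t$ and $y$ are fixed polynomials in $t,\nu,y,X$. Together with (6), this shows that the vector consisting of

$$t,\quad 1/t,\quad n,\quad\text{the coefficients of }p,\quad y,\quad X,\quad 1/(1-h_y)$$

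solves, on $(0,1)$, an autonomous polynomial system which does not depend on $n,p,s,b$. Along $y_{s,b}$, the function $Q$ is a fixed polynomial $Q^*$ in this vector.

Let $\mathcal L$ denote differentiation along this system. By Hilbert's basis theorem, the ideal generated by all $\mathcal L^kQ^*$ is generated by those with $k\le k_1$, for some $k_1$. By analyticity, either $Q$ vanishes identically along $y_{s,b}$, or all its zeros in $(0,1)$ have multiplicity at most $k_1$. The number $k_1$ is independent of $n,p,s,b$.

*(III) Choice of $n$, $p$ and $\mathcal O$.* Fix $n>\ell+k_0+k_1+1$ satisfying (14). Let $p$ be the Taylor polynomial of order $\ell+k_0$ at $0$ of $y^0(t)-h(t,s^0,n,y^0(t))$. From (8) and $|h_y|\le\frac12$ we obtain

$$|y_{s,b}-y_{s,b'}|\le2|b-b'|\,t^n,\qquad y_{s^0,b}-y^0=O(t^{\ell+k_0+1}).$$

The first estimate shows that $\zeta(s)$ is independent of $b$. It is real-analytic because $y_{s,b}$ is. The $k_0$th derivative at $t=0$ of $Q$ along $y_{s,b}$ is then a continuous function of $s$ alone. By the second estimate and (14), it is non-zero at $s^0$. Let $\mathcal O$ be a neighbourhood of $s^0$ on which it is non-zero.

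For $s\in\mathcal O$ and every real $b$, all zeros in $[0,1)$ of $Q$ along $y_{s,b}$ now have multiplicity at most $\max(k_0,k_1)$.

*(IV) The polynomial $P$.* In $R_j$ substitute $\nu=n$, $c_{ik}=c_i^{(k)}(t)$ and $W_k=\omega^{(k)}(t)$. This gives polynomials $\bar R_j(t,y,\dots,y_\ell)$. Put $\bar X_j=\bar R_j/\bar R_1$. Express $w_0$, with $\nu$ and the $c_{ik}$ substituted in the same way, as a polynomial $\bar w(t,y,y_1,X)$. Consider the rational equations

$$\delta\bar X=U(n,y,\bar X)+y_1V(n,y,\bar X),\qquad \bar w(t,y,y_1,\bar X)=\omega(t). \tag{16}$$

They involve only $t,y,\dots,y_{\ell+1}$, and $\ell+1\le n-1$. In each scalar equation, multiply the difference of the two sides by a power of $\bar R_1$ which makes it a polynomial. Let $P$ be the sum of the squares of these polynomials.

Let $s\in\mathcal O$. By (12) and (15), along $y_{s,b}$ we have

$$\bar R_1=Q,\qquad \bar R_j=X_jQ. \tag{17}$$

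So (16) holds except at the isolated zeros of $Q$. By continuity, $y_{s,b}$ solves (13) throughout $[0,1)$.

*(V) There are no other solutions.* Let $\tilde y\in C^{n-1}[0,1)$ solve (13). Suppose that at some $t_0\in[0,1)$ its derivatives of orders $0,\dots,n-1$ agree with those of $y_{s,b}$, where $s\in\mathcal O$.

Let $k\le\max(k_0,k_1)$ be the order of vanishing at $t_0$ of $Q$ along $y_{s,b}$; possibly $k=0$. Since $\ell+k\le n-1$, the functions $\bar R_j$ evaluated along $\tilde y$ are of class $C^k$. They have the same Taylor polynomials of order $k$ at $t_0$ as they have along $y_{s,b}$. By (17), there is $\beta\ne0$ such that, along $\tilde y$,

$$\bar R_j=\beta\,X_j(t_0,s,n,\tilde y(t_0))\,(t-t_0)^k+o(|t-t_0|^k).$$

Consequently $\bar R_1\neq0$ on some interval $(t_0,t_0+\epsilon)$, the equations (16) hold there, and

$$\bar X\to X(t_0,s,n,\tilde y(t_0))\quad\text{as }t\downarrow t_0. \tag{18}$$

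By (6) and (16), both $\bar X$ and $X(t,s,n,\tilde y(t))$ solve

$$Y'=U(n,\tilde y,Y)+\tilde y'\,V(n,\tilde y,Y).$$

This system is polynomial in $Y$ with coefficients continuous up to $t_0$. The two solutions have the same initial value by (18), so they coincide.

The second equation of (16) now says that $\tilde y$ satisfies (15). Solving this linear equation for $\tilde y-h$ gives

$$\tilde y-h(t,s,n,\tilde y)=p(t)+\mathrm{const}\cdot t^n.$$

Hence $\tilde y=y_{s,b'}$ on $[t_0,t_0+\epsilon)$ for some $b'$. If $t_0>0$, evaluating (8) at $t_0$ shows that $b'=b$.

Now let $\tilde y$ have initial data $\zeta(s)$. The case $t_0=0$ shows that $\tilde y$ equals some $y_{s,b}$ on an initial interval. The case $t_0>0$ shows that the maximal such interval is $[0,1)$. This proves (2).

Finally, suppose $\zeta(s)=\zeta(s')$ with $s,s'\in\mathcal O$. Apply (18) at $t_0=0$ to the same function $\tilde y=y_{s,0}$, once with $s$ and once with $s'$. Since $s_1$ and $s_2$ are components of $X$, we get $s=s'$. This proves Lemma 4.

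**THEOREM 5 (A universal problem).** *Let the compact set $M\subset\mathbb R$ have non-empty interior. There are an integer $n$, a polynomial $f_0(t,x)\ge0$ and an injective real-analytic map $\xi:[0,1]^2\to\mathbb R^n$ for which problem (3) has the following property. Whenever $F_0\subset A_0\subset[0,1]$, with $F_0$ an $F_\sigma$ set and $A_0$ Suslin, there is $\sigma\in[0,1]$ such that, for every $\lambda\in[0,1]$ and $x_0=\xi(\sigma,\lambda)$:*

(1) *$J$ attains its infimum over measurable controls, and every minimizer is real-analytic on $[0,1)$.*

(2) *If $\lambda\in F_0$, every minimizer of $J$ is $C^\infty$ on $[0,1]$. If $\lambda\notin F_0$, none has bounded variation.*

(3) *For $\gamma_2=0$ and every $\gamma_1\ge0$,*

$$x_0\in E(\mathcal P)\iff\lambda\in A_0,\qquad\qquad x_0\in E(\Omega)\iff\lambda\in F_0.$$

*In particular, $E(\mathcal P)$ is not a Borel set. In (1) and (2), controls equal almost everywhere are identified.*

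PROOF. Let $F',A'\subset K\times[0,1]$ be the universal sets of (B). Let $\sigma\mapsto(\sigma',\sigma'')$ be a homeomorphism of $K$ onto $K\times K$, and put

$$F^*=\{(\sigma,\lambda):(\sigma',\lambda)\in F'\},\qquad A^*=F^*\cup\{(\sigma,\lambda):(\sigma'',\lambda)\in A'\}.$$

Every pair $F_0\subset A_0$ as in the theorem is the pair of sections of $F^*$ and $A^*$ over some $\sigma\in K$.

Consider the rectangles whose two sides are closed middle thirds of components of $[0,1]\setminus K$. They form a countable disjoint family, and every neighbourhood of a point of $K\times K$ contains one of them. Map $[0,1]^2$ affinely onto each rectangle, and let $F$ and $A$ be the unions of the images of $F^*$ and $A^*$. Then $F\subset A$, $F$ is an $F_\sigma$ set, and $A$ is Suslin. Apply Lemmas 1–4 to this pair, and let $L$ be one of the affine maps whose image lies in $\mathcal O$.

Let $u_0$ be an interior point of $M$. By Lemma 2, there is $\epsilon>0$ such that

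$$u_{s,b}=u_0+\epsilon\,y_{s,b}^{(n)}$$

takes values in $M$ for all $(s,b)\in[0,1]^3$. In system (3) write $x_1=u_0t^n/n!+\epsilon y$. Then $y,\dots,y^{(n-1)}$ are polynomials in $t$ and $x$. Define

$$f_0(t,x)=P(t,y,\dots,y^{(n-1)}),\qquad \xi=\epsilon\,\zeta\circ L.$$

Choose $\sigma$ for the pair $F_0\subset A_0$, and put $s=L(\sigma,\lambda)$. Then $s\in F$ if and only if $\lambda\in F_0$, and $s\in A$ if and only if $\lambda\in A_0$.

A measurable control has $J=0$ exactly when the corresponding $y$ solves (13). By Lemma 4, $\min J=0$, and the minimizers are those $u_{s,b}$, $b\in\mathbb R$, which take values in $M$. They include all those with $0\le b\le1$. This gives (1), and Lemma 2 gives (2).

For $T'<1$, the control $u_{s,0}(\min(t,T'))$ is Lipschitz, and its cost $J$ tends to zero as $T'\to1$. So, when $\gamma_2=0$, the infimum of $I$ is zero on both $\mathcal P$ and $\Omega$. A control in either class is therefore optimal exactly when $J=0$ and $\gamma_1N=0$.

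If $s\in A$, choose $b$ with $(s,b)\in G$. By Lemma 2(2), $u_{s,b}$ extends continuously to $[0,1]$, and so it is optimal in $\mathcal P$. If $s\notin A$, then $s\notin F$ and $(s,b)\notin G$ for every real $b$. By Lemma 2(3), no $u_{s,b}$ has a limit at $1$. Being continuous on $[0,1)$, none can agree almost everywhere with a member of $\mathcal P$. This is the first equivalence in (3). The second follows from (2), since members of $\Omega$ have bounded variation.

Taking $A_0$ non-Borel shows that $E(\mathcal P)$ has a non-Borel preimage under a continuous map. This proves Theorem 5.

**THEOREM 6 (No other sets occur).** *For any problem (1), (2) satisfying the assumptions of Section 1, with $\gamma_1\ge0$ and $\gamma_2=0$, the set $E(\mathcal P)$ is Suslin and $E(\Omega)$ is an $F_\sigma$ subset of it. If $M$ has empty interior and $\gamma_1>0$, both sets equal $\mathbb R^n$.*

PROOF. The functional $J=J(x_0,u)$ is continuous on $\mathbb R^n\times L^1([0,1],M)$, by Gronwall's inequality and dominated convergence as in [1, Lemma 2]. Each continuous piece of a control ranges over an interval or a point contained in $M$. It can therefore be approximated uniformly by Lipschitz functions with values in $M$. Thus $I$ has the same infimum $I_*(x_0)$ on $\mathcal P$ and on $\Omega$, and $E(\Omega)\subset E(\mathcal P)$. As an infimum of continuous functions, $I_*$ is upper semicontinuous.

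Let $\Pi_k$ be the complete separable metric space of tuples $\eta=(t_1,\dots,t_k,v_0,\dots,v_k)$ with $0=t_0\le t_1\le\dots\le t_{k+1}=1$ and $v_i\in C([0,1],M)$. Let $u_\eta$ equal $v_i$ on $[t_i,t_{i+1})$ and be left continuous at $1$. The map $\eta\mapsto u_\eta$ is continuous into $L^1$, and $N(u_\eta)\le k$. Conversely, every $u\in\mathcal P$ with $N(u)=k$ equals some $u_\eta$ outside a finite set. Hence $E(\mathcal P)$ is the union over $k$ of the projections of the closed sets

$$\{(x_0,\eta)\in\mathbb R^n\times\Pi_k:\ J(x_0,u_\eta)+\gamma_1k\le I_*(x_0)\},$$

and so it is Suslin.

To obtain $E(\Omega)$, require also that each $v_i$ have Lipschitz constant at most $l$, and take the union over $k$ and $l$. These subsets of $\Pi_k$ are compact, so the projections are closed.

If $M$ has empty interior, the $v_i$ are constant and $\Pi_k$ is itself compact. If also $\gamma_1>0$, then $N$ is bounded along a minimizing sequence, and the infimum is attained. This proves Theorem 6.

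**Remark 1.** Theorem 5 also describes the optimal controls of [1] as the charge on the slope disappears. Fix $\gamma_1>0$, and let $u_{\gamma_2}$ minimize $I$ on $\Omega$ from $\xi(\sigma,\lambda)$ for $\gamma_2>0$. As $\gamma_2\downarrow0$, the slope $S(u_{\gamma_2})$ stays bounded if $\lambda\in F_0$ and tends to infinity otherwise. For example, it can stay bounded exactly when $\lambda$ is rational.

Indeed, if $u$ is a smooth minimizer of $J$, then $\gamma_2S(u_{\gamma_2})\le I(u)=\gamma_2S(u)$. Conversely, comparison with the Lipschitz controls in the proof of Theorem 5 gives $I(u_{\gamma_2})\to0$. So eventually $N(u_{\gamma_2})=0$. If the slopes are bounded along a sequence, the Arzelà–Ascoli theorem yields a Lipschitz minimizer of $J$, and hence $\lambda\in F_0$.

**Remark 2.** The other charge cannot be removed either. Take $\gamma_1=0<\gamma_2$, $M=[0,1]$ and $f_0=(u-t)^2$. Step functions have $S=0$, so $\inf I=0$. But $J=0$ forces $S=1$.

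**Remark 3.** The integer $n$ in Theorem 5 does not depend on $M$, but the proof gives no numerical value for it. The coefficients of $f_0$ are real and are not claimed to be rational. The initial states used form a surface in $\mathbb R^n$, so the theorem makes no assertion about almost every initial state.

## References

[1] E. S. Noussair, "On the existence of piecewise continuous optimal controls", *J. Austral. Math. Soc. Ser. B* 20 (1977), 31–37.

[2] J. M. Blatt, "Optimal control with a cost of switching control", *J. Austral. Math. Soc. Ser. B* 19 (1976), 316–332.

[3] A. T. Fuller, "Relay control systems optimized for various performance criteria", *Proc. First IFAC Congress (Moscow, 1960)*, Vol. 1, Butterworths, London (1961), 510–519.

[4] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, "Regularization of chattering phenomena via bounded variation controls", *IEEE Trans. Automat. Control* 63 (2018), 2046–2060.

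[5] H. J. Sussmann, "A weak regularity theorem for real analytic optimal control problems", *Rev. Mat. Iberoamericana* 2 (1986), 307–317.

[6] J. Denef and L. Lipshitz, "Decision problems for differential equations", *J. Symbolic Logic* 54 (1989), 941–950.

[7] O. Bournez and R. Gozzi, "Solving discontinuous initial value problems with unique solutions is equivalent to computing over the transfinite", *Proc. STACS 2024*.

[8] O. Bournez and A. Pouly, "A universal ordinary differential equation", *Logical Methods in Computer Science* 16 (2020); arXiv:1702.08328.

[9] E. R. Kolchin, "Extensions of differential fields, I", *Ann. of Math.* 43 (1942), 724–729.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Graduate Texts in Mathematics, Vol. 156, Springer, New York (1995).
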